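# Recovering a Sparse Gaussian DAG under Generic Dense Confounding, up to the Exact Limit on the Number of Hidden Causes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Total Conditioning algorithm recovers the equivalence class of a faithful Gaussian DAG when no common cause is hidden. We allow $h$ exogenous hidden causes, each acting on all $n$ observed variables. For DAGs with $m\ge1$ arcs and maximum degree $\Delta$, where $20(\Delta+1)^5\le n$, we prove that the class can be recovered from the covariance matrix for almost all parameters if and only if $(n-h)(n-h+1)/2>n+m$. The procedure attaining this limit need not know $h$, but it is an exhaustive search. If $24h(D+1)\le n$, where $D$ is a known bound on the degree of the moral graph, a randomized polynomial-time step removes the confounding exactly, for every faithful model and almost all hidden effects.

## 1 Introduction

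An unmeasured factor that influences every variable of a study leaves no conditional independence to be found. Methods that learn a directed acyclic graph (DAG) from independences then have nothing to work with, however sparse the graph is.

Pellet and Elisseeff [1] proved that their Total Conditioning (TC) algorithm, which starts by inverting the correlation matrix, returns the Markov equivalence class of the causal DAG. They assume Gaussian data that are faithful to a DAG on the observed variables. We determine how many hidden common causes can be added before this class ceases to be recoverable. For sparse DAGs with $n$ nodes and $m$ arcs, and generic parameters, $h$ hidden causes are tolerated exactly when

$$\frac{(n-h)(n-h+1)}{2}>n+m. \tag{1}$$

Here *sparse* means a maximum degree $\Delta$ with $20(\Delta+1)^5\le n$. Condition (1) allows any $h\le n-\sqrt{2(n+m)}$, so there may be almost as many hidden variables as observed ones. The earlier guarantees known to us for an unknown DAG under dense confounding keep $h$ below $n/2$.

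Section 2 sets up the model and discusses earlier work. Section 3 gives the algorithm, section 4 its guarantees, and section 5 concludes. Formal statements and proofs are in appendix A.

## 2 Background & Problem Statement

Let $G$ be a DAG with $n$ nodes and $m$ arcs, and let $0\le h\le n$. We study the linear structural equation model

$$X=\Lambda X+\Gamma\xi+\eta .$$

The entry $\Lambda_{vi}$ vanishes unless $i\to v$ in $G$. The disturbances $\eta\sim N(0,\Omega)$ have a positive diagonal covariance. The hidden causes $\xi\sim N(0,\mathrm{Id}_h)$ are independent of $\eta$, and their effects $\Gamma\in\mathbb R^{n\times h}$ are unrestricted. Only $X$ is observed. The goal is the completed partially directed graph (CPDAG) that represents the equivalence class of $G$.

Put $Q=(\mathrm{Id}-\Lambda)^\top\Omega^{-1/2}$, $\tilde\Gamma=\Omega^{-1/2}\Gamma$ and $U=Q\tilde\Gamma(\mathrm{Id}+\tilde\Gamma^\top\tilde\Gamma)^{-1/2}$. By the Woodbury identity, the inverse of the covariance matrix $\Sigma$ of $X$ is

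$$K=\Phi(Q,U):=QQ^\top-UU^\top .$$

Column $q_v$ of $Q$ is supported on $v$ and its parents, and $Q_{vv}>0$. Let $\Theta(G,h)$ be the open set of pairs $(Q,U)$ with $Q$ of this form and $\Phi(Q,U)$ positive definite.

The map $\tilde\Gamma\mapsto Q^{-1}U$ is a diffeomorphism onto the matrices of operator norm below 1. Hence "almost all", in the sense of Lebesgue measure, means the same for $(\Lambda,\Omega,\Gamma)$ as for $(Q,U)$. For fixed $Q$, it means the same for $\Gamma$ as for $U$.

The matrix $S=QQ^\top$ is the inverse covariance of $X$ given $\xi$. Off the diagonal it is supported on the moral graph of $G$, which joins adjacent nodes and nodes with a common child. We call $S$ *faithful* if the conditional independences of $N(0,S^{-1})$ are exactly the d-separations of $G$. The setting of [1] is $h=0$ with $S$ faithful.

Write $\tau(k)=k(k+1)/2$ and $r=n-h$. Up to rotations of $\xi$, the number of parameters is

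$$d(G,h)=n+m+\tau(n)-\tau(n-h).$$

Thus (1) says that $d(G,h)<\tau(n)$. Counting alone proves nothing in either direction: parameters might be redundant, and different graphs might generate the same matrices.

Vanishing minors of $\Sigma$ cannot reach (1). At $\Lambda=0$, consider the minor with rows $I$ and columns $J$. Its coefficient of $\prod_{i\in I\cap J}\Omega_{ii}$ is $\pm\det(\Gamma_{I\setminus J}\Gamma_{J\setminus I}^\top)$, which is a nonzero polynomial if $|I\setminus J|\le h$. So generically no partial correlation vanishes once $h\ge1$, and no minor at all vanishes once $h\ge n/2$.

*Related Work.* Without hidden variables, the cost of the search in TC has been improved in [3,4]. Independence-based methods that allow hidden variables [5,6,7] return a complete, unoriented graph in our setting. Methods based on rank constraints, such as [8], are subject to the barrier $h<n/2$ above.

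The closest work on recovering the graph splits $K$ into a sparse and a low-rank part by convex optimization [9,10]. Frot, Nandy and Maathuis [11] then learn the DAG from the sparse part, and we use their two-stage plan. Yu and Honorio [12] also start from a regularized likelihood. The guarantees in [9,10,11] rest on incoherence conditions, which confine $h$ to a small fraction of $n$.

For the empty graph, (1) is Ledermann's bound in factor analysis, and Bekker and ten Berge [13] proved generic uniqueness below it. For a *known* DAG, criteria for identifying the parameters are given in [14] for $h=1$ and in [15] for several factors. We know of no earlier result that reaches (1) for an unknown sparse DAG.

Our proofs adapt several established ideas.

- Deducing uniqueness from a normal vector of maximal rank follows Connelly's stress-matrix argument [16] and its analogue for matrix completion [17].
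- The products of vectors in appendix A form the symmetric tensor matroid studied in [18]. Our induction on their dimension is in the spirit of the differential Horace method [19].
- The fast procedure combines skeleton decompositions [20] with voting over random subsets, as in RANSAC [21].

## 3 Total Conditioning with Hidden Causes

The algorithm inserts one step into TC:

1. Invert the covariance matrix to obtain $K$.
2. Recover $S$ from $K$.
3. Run TC on the covariance matrix $S^{-1}$.

Step 2 has two versions. The *exhaustive* version uses the following notion.

**Definition 1.** A *fit* of $K$ consists of a DAG $G'$, an integer $0\le h'\le n$, and a point $(Q',U')\in\Theta(G',h')$ with $\Phi(Q',U')=K$. Its *cost* is $d(G',h')$.

The *fast* version samples off-diagonal blocks of $K$ of a given size $t$. Below, $M^+$ denotes the pseudoinverse of $M$. For $t=0$ the subtracted term is zero.

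> **Algorithm 1.** Total Conditioning with hidden causes
>
> **Input:** $\Sigma$; for the fast version, also $t$ and an error probability $\delta\in(0,1)$
> **Output:** a CPDAG
>
> 1. Set $K=\Sigma^{-1}$.
> 2. Compute $\hat S$ by one of the following.
>    - *Exhaustive:* among the fits of $K$ with $G'$ sparse, take one of least cost, and set $\hat S=Q'Q'^\top$.
>    - *Fast:* for $T=\lceil18\ln(n^2/\delta)\rceil$ independent, uniformly random pairs of disjoint $t$-sets $I,J$, compute $K-K_{\cdot J}(K_{IJ})^+K_{I\cdot}$. Let $\hat S$ be the entrywise median of these matrices.
> 3. Return the output of TC on $\hat S^{-1}$.

*Complexity Analysis.* The fast version adds $O(n^3+n^2(t+1)\log(n/\delta))$ arithmetic operations to the cost of TC on unconfounded data.

The exhaustive version examines finitely many pairs $(G',h')$. For each pair, the existence of a fit is a system of polynomial equations and inequalities, which quantifier elimination decides [22]. We claim no polynomial bound for this version.

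*Finite Samples.* As in [1], the algorithm is analyzed in the large-sample limit, where $\Sigma$ is known. The exhaustive version also has a direct counterpart for $p>n$ samples with inverse sample covariance $\hat K$. Among sparse $G'$ and $0\le h'\le n$, minimize $d(G',h')$ subject to

$$\operatorname{dist}\bigl(\hat K,\Phi(\Theta(G',h'))\bigr)\le p^{-1/4}, \tag{2}$$

and return the CPDAG of $G'$.

## 4 Results

The results are theoretical, and we report no experiments.

- **Recovery (Theorem 1).** If $G$ is sparse and (1) holds, then for almost all parameters the exhaustive version finds $S$, $h$ and the CPDAG of $G$. Rule (2) is consistent for almost all parameters.
- **Impossibility (Theorem 2).** Fix $h$. There is a nonempty open set of covariance matrices, each of which is generated by *every* sparse DAG that violates (1). No procedure is correct for almost all parameters of two inequivalent such DAGs, even if it knows $h$.
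- **Fast recovery (Theorem 3).** Let the moral graph have degree at most $D$, and let $2h\le t\le n/(12(D+1))$. For every faithful $S$ and almost all $\Gamma$, the fast version returns the CPDAG with probability at least $1-\delta$. The case $h=t=0$ is the theorem of [1].

For example, take $n=100{,}000$, $m=150{,}000$ and degree at most 4. The class is generically recoverable with 99,293 hidden causes, and it is not with 99,294.

*Discussion.* The fast version covers a range of $h$ of the same order as convex decomposition [10], but needs no incoherence condition. It relies on exact ranks, and we give no error bound for it under noise.

Genericity of $\Gamma$ is a real restriction. A hidden cause that affects only a few variables corresponds to a null set of parameters and is not covered. Independence-based methods remain the appropriate tool there.

## 5 Conclusion

For sparse linear Gaussian DAGs with generic parameters, the equivalence class survives dense confounding exactly as long as the model has fewer parameters than $\Sigma$ has distinct entries. Two questions remain open. One is whether this limit can be approached in polynomial time. The other is how far the degree restriction can be relaxed.

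## A Appendix: Correctness Proof

Except in Theorem 3, we assume $n\ge640$ and let $\Delta\ge1$ be the largest integer with $20(\Delta+1)^5\le n$. The sparse DAGs are then those of degree at most $\Delta$. The space $\mathrm{Sym}_k$ of symmetric $k\times k$ matrices carries the trace inner product.

We use two groups of known facts.

**(F1)** Given the covariance matrix of a Gaussian distribution faithful to $G$, TC returns the CPDAG of $G$ [1, Theorem 1]. The matrices $Q$ for which $QQ^\top$ is unfaithful lie in a proper algebraic subset [2].

**(F2)** The following hold for semialgebraic sets and maps [22,23].

- Projections of such sets are semialgebraic, and such a set of positive measure has nonempty interior.
- Such a surjection has a semialgebraic section.
- Such a map on an open set is $C^1$ on a dense open subset.
- The image of an open semialgebraic set under a polynomial map has dimension equal to the maximal rank of the differential.
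- For nonempty $A$, $\dim(\bar A\setminus A)<\dim A$.

The first three lemmas show that a sparse graph imposes independent conditions on quadratic forms.

**Definition 2.** Let $H$ be a simple undirected graph. Its *pairs* are its edges $\{i,j\}$ together with one loop $\{i,i\}$ per vertex, and $\|H\|$ is the number of pairs. The *weight* of a vertex is $w(i)=1+\deg i$, and weights of sets are sums. A *packing* is a set of vertices at pairwise distance at least 3.

A *configuration* in dimension $\rho$ assigns a vector $u_i\in\mathbb R^\rho$ to each vertex. It is in *general position* if any $\rho$ or fewer of its vectors are independent. Its *products* are the matrices $u_iu_j^\top+u_ju_i^\top$, one for each pair. A *solution* is a matrix $B\in\mathrm{Sym}_\rho$ orthogonal to all products, that is, with $u_i^\top Bu_j=0$ for all pairs.

**Definition 3.** For a vertex set $P$, we call $(H,P)$ *$\rho$-regular* if $\|H\|=\tau(\rho)-1$ and some configuration in dimension $\rho$ has these two properties:

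- its solutions form a line $\mathbb RB$;
- the vectors $Bu_j$, $j\in P$, are independent.

The signed maximal minors of the linear system give a solution that is polynomial in $u$, and this solution is nonzero exactly when the solutions form a line. So if one configuration has both properties, all configurations outside a proper algebraic set have them.

**Lemma 1.** *Let $\rho\ge2$ and $\|H\|=\tau(\rho)-1$. If some set $P'$ of at most $\rho/2$ vertices contains $P$ and all non-isolated vertices, then $(H,P)$ is $\rho$-regular.*

*Proof.* Let $B$ be diagonal, with $\lceil\rho/2\rceil$ entries $1$ and $\lfloor\rho/2\rfloor$ entries $-1$. The form $B$ vanishes identically on a subspace of dimension $\lfloor\rho/2\rfloor$. Give the vertices of $P'$ independent vectors in that subspace. Their products are independent and lie in $B^\perp$.

The matrices $zz^\top$ with $z^\top Bz=0$ span $B^\perp$. To see this, let $B'$ be orthogonal to all of them, and let $e_i$ denote the standard basis vectors. If $B_{ii}=-B_{jj}$, then $z=e_i\pm e_j$ gives $B'_{ij}=0$ and $B'_{ii}=-B'_{jj}$. If also $B_{kk}=B_{ii}$ with $k\ne i$, then $z=e_i+e_k+\sqrt2e_j$ gives $B'_{ik}=0$. So $B'$ is a multiple of $B$.

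We can therefore choose the vectors of the remaining, isolated vertices so that the products form a basis of $B^\perp$. Since $B$ is invertible, the vectors $Bu_j$, $j\in P$, are independent. ∎

**Lemma 2.** *Let $H$ have degree at most $\Delta$ and $\|H\|=\tau(\rho)-1$. Let $A\cup\{b\}$, with $b\notin A$, be a packing disjoint from $P$, and let $F$ be a set of edges at $b$. Suppose that*

$$w(A)+|F|=\rho,\qquad |A|\ge\Delta+2 .$$

*Let $H^-$ be $H$ without the vertices of $A$ and the edges of $F$. Then $\|H^-\|=\tau(\rho-1)-1$. If $(H^-,P)$ is $(\rho-1)$-regular, then $(H,P)$ is $\rho$-regular.*

*Proof.* Exactly $\rho$ pairs are deleted, which gives the first claim.

Take a configuration $(z_i)$ of $H^-$ in $\mathbb R^{\rho-1}$ that witnesses regularity and is in general position. Let $N_1$ consist of the neighbors of $A$ and the vertices $j$ with $\{b,j\}\in F$. Let $N_2$ consist of $b$ and its other neighbors. By the packing property these sets are disjoint, and

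$$|N_1|=\rho-|A|,\qquad |N_2|\le\Delta+1\le|A|-1 .$$

Fix $a_0\in A$ and set $z_{a_0}=0$. Choose the other $|A|-1$ vectors $z_a$ so that:

- they include all the vectors $z_j$, $j\in N_2$;
- together with the vectors $z_j$, $j\in N_1$, they form a basis of $\mathbb R^{\rho-1}$.

General position makes this possible.

For $\varepsilon\ne0$, define $u_a=(z_a,1)$ for $a\in A$, $u_b=(z_b,\varepsilon)$, and $u_i=(z_i,0)$ otherwise. Write an unknown solution as $B=\begin{pmatrix}C&f\\ f^\top&c\end{pmatrix}$. The deleted pairs give the equations

$$\begin{aligned}
f^\top z_j&=-z_a^\top Cz_j &&(a\in A,\ j\text{ adjacent to }a),\\
\varepsilon f^\top z_j&=-z_b^\top Cz_j &&(\{b,j\}\in F),\\
c+2f^\top z_a&=-z_a^\top Cz_a &&(a\in A).
\end{aligned}$$

The loop at $a_0$ gives $c=0$. The other equations prescribe $f$ exactly once on each basis vector, so they determine $f$ uniquely from $C$. For $j\in N_2$, the third line gives $f^\top z_j=-\frac12z_j^\top Cz_j$, an expression that does not involve $\varepsilon$.

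The pairs of $H^-$ that avoid $b$ give $z_i^\top Cz_j=0$. After substitution, the pairs of $H^-$ at $b$ give

$$(1-\varepsilon)\,z_b^\top Cz_b=0,\qquad z_b^\top Cz_j-\tfrac{\varepsilon}{2}\,z_j^\top Cz_j=0\quad(j\in N_2\setminus\{b\}).$$

As $\varepsilon\to0$, this system for $C$ tends to the system of $H^-$, which has full row rank. For small $\varepsilon\ne0$, its solutions therefore form a line close to the solution line of $H^-$. So the solutions $B$ form a line, and the vectors $Cz_j$, $j\in P$, remain independent. These vectors are the first $\rho-1$ coordinates of the vectors $Bu_j$. ∎

**Lemma 3.** *Let $H$ have degree at most $\Delta$, at least $20(\Delta+1)^5$ vertices, and $\|H\|=\tau(r)-1$. Then $(H,P)$ is $r$-regular whenever $|P|\le\Delta+1$.*

*Proof.* Put $\kappa=(\Delta+1)^2\ge4$. Greedy selection gives an independent set $\mathcal I$ of at least $20\kappa^2$ vertices. We apply the deletion of Lemma 2 repeatedly. At each stage, $\rho$ is the current dimension and $R$ is the set of remaining vertices outside $\mathcal I\cup P$. Weights and distances refer to the current graph. We stop when $R$ is empty.

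*A step is possible if $\rho\ge3\kappa$.* List a maximal packing within $R$, and extend the list to a maximal packing among all vertices outside $P$. At most $1+\Delta\deg a$ vertices lie within distance 2 of a vertex $a$, so their total weight is at most $\kappa\,w(a)$. By maximality, every vertex outside $P$ is within distance 2 of the list. The total weight of the graph is at least $\tau(\rho)-1$, and $w(P)\le\kappa$. So the list has weight at least

$$\frac{\tau(\rho)-1-\kappa}{\kappa}>\rho .$$

Let $A$ be the longest prefix of the list with weight at most $\rho$, and let $b$ be the next vertex. Then $\rho-w(A)\le\deg b$, so we can choose a set $F$ of $\rho-w(A)$ edges at $b$. Moreover, $|A|\ge(\rho-\Delta)/(\Delta+1)\ge\Delta+2$. Thus Lemma 2 applies.

*The process stops with $\rho\ge3\kappa$.* Call a step *short* if $A$ contains the whole chosen packing of $R$, and *long* otherwise.

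In a long step, $A\cup\{b\}\subseteq R$. No vertex of $\mathcal I$ is deleted, and $w(R)$ falls by at least $\rho$.

In a short step, each surviving vertex of $R$ is within distance 2 of a deleted vertex. In the original graph, at most $\Delta^2$ other vertices lie within distance 2 of it. It therefore survives at most $\Delta^2<\kappa$ short steps.

Up to the start of the first short step, $\mathcal I$ is intact. Hence $\tau(\rho)>20\kappa^2$, which gives $\rho\ge6\kappa$. Suppose that the first short step occurs in dimension $\rho_1\ge6\kappa$. The packing of $R$ then has weight at most $\rho_1$, so $w(R)\le\kappa\rho_1$.

For $3\kappa$ steps starting with this one, the dimension stays at least $\rho_1/2\ge3\kappa$. If $R$ were still nonempty after them, more than $2\kappa$ of them would be long. They would lower $w(R)$ by more than $\kappa\rho_1$, which is impossible.

*End of the process.* When $R$ is empty, every edge meets $P$, because $\mathcal I$ is independent. The set $P$ and its neighbors comprise at most $\kappa\le\rho/2$ vertices, so Lemma 1 applies. Lemma 2 carries regularity back through all the steps. ∎

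**Corollary 1.** *Let $H$ have degree at most $\Delta$ and at least $20(\Delta+1)^5$ vertices.*

*(i) If $\|H\|<\tau(r)$, then some configuration in general position in $\mathbb R^r$ has independent products and an invertible solution.*

*(ii) If $\|H\|\ge\tau(r)$, then the products span $\mathrm{Sym}_r$ for all configurations outside a proper algebraic set.*

*Proof.* Let $N[i]$ consist of $i$ and its neighbors in $H$. Suppose that $u$ and $B$ satisfy

$$\text{for every } i, \text{ the vectors } Bu_j,\ j\in N[i], \text{ are independent.} \tag{3}$$

Then the map $u\mapsto(u_i^\top Bu_j)$, indexed by the pairs of $H$, is a submersion at $u$. Indeed, a linear relation with coefficients $\omega_{ij}$ among the differentials of its components gives

$$2\omega_{ii}Bu_i+\sum_{j\in N[i]\setminus\{i\}}\omega_{ij}Bu_j=0\quad\text{for every } i,$$

and so $\omega=0$.

(i) Add isolated vertices until $\|H\|=\tau(r)-1$. Apply Lemma 3 with each $P=N[i]$. A generic configuration $u$ is in general position, has independent products, and has a solution $B$ satisfying (3). Take an invertible $B'$ close to $B$. By the implicit function theorem, $B'$ is a solution for some configuration close to $u$. Independence of the products and general position persist. Now discard the added vertices.

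(ii) It suffices to find one spanning configuration. If $H$ has at least $\tau(r)$ vertices, the loops suffice, since the matrices $zz^\top$ span $\mathrm{Sym}_r$.

Otherwise, delete edges to obtain $H^-$ with $\|H^-\|=\tau(r)-1$, and let $\{k,l\}$ be a deleted edge. Apply Lemma 3 to $H^-$ with each $P=N[i]$, the neighborhoods being taken in $H$. This gives $u$ and $B$ satisfying (3) such that the products of $H^-$ form a basis of $B^\perp$. By the submersion property, we can perturb $u$ so that they still form a basis of $B^\perp$ while $u_k^\top Bu_l\ne0$. The products of $H$ then span $\mathrm{Sym}_r$. ∎

We now return to the model. For $\theta=(Q,U)\in\Theta(G,h)$, let the columns of $W$ be a basis of $\ker U^\top$, and put $\pi_W(M)=W^\top MW$. Define

$$\mathcal T(Q)=\operatorname{span}\{e_iq_v^\top+q_ve_i^\top: i=v\text{ or }i\to v\},\qquad \mathcal U(U)=\{UZ^\top+ZU^\top: Z\in\mathbb R^{n\times h}\}.$$

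**Lemma 4.** *Let $k=\operatorname{rank}U$. The image of $d\Phi_\theta$ is $\mathcal T(Q)+\mathcal U(U)$, and*

$$\operatorname{rank}d\Phi_\theta=\tau(n)-\tau(n-k)+\dim\pi_W(\mathcal T(Q))\le d(G,k).$$

*Moreover:*

- *if equality holds, then $\pi_W$ is injective on $\mathcal T(Q)$;*
- *every $Y\in\mathrm{Sym}_n$ orthogonal to the image satisfies $YU=0$;*
- *the space $\pi_W(\mathcal T(\mathrm{Id}))$ is spanned by the products of the skeleton of $G$, for the configuration given by the rows of $W$.*

*Proof.* Differentiating $\Phi$ gives the image. In orthonormal coordinates adapted to the column space of $U$, the space $\mathcal U(U)$ consists of the symmetric matrices whose last $(n-k)\times(n-k)$ block vanishes. So it is the kernel of the surjection $\pi_W:\mathrm{Sym}_n\to\mathrm{Sym}_{n-k}$. Together with $\dim\mathcal T(Q)\le n+m$, this gives the rank formula, the bound, and the first item.

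The second item follows from $\langle Y,UZ^\top+ZU^\top\rangle=2\operatorname{tr}(Z^\top YU)$. The third follows by setting $q_v=e_v$. ∎

**Lemma 5.** *Let $G$ be sparse and let (1) hold. Every $\theta=(Q,U)\in\Theta(G,h)$ outside a proper algebraic set has the following properties:*

*(a) every nonzero vector in the column space of $U$ has more than $r$ nonzero entries;*

*(b) $\operatorname{rank}U=h$ and $\operatorname{rank}d\Phi_\theta=d(G,h)$;*

*(c) some symmetric $Y$ orthogonal to the image of $d\Phi_\theta$ has the column space of $U$ as its kernel.*

*Proof.* If all $h\times h$ minors of $U$ are nonzero, then (a) holds and $U$ has rank $h$.

Apply Corollary 1(i) to the skeleton of $G$. Let $W$ have the resulting vectors as its rows, and let $B$ be the invertible solution. By general position, $W$ has rank $r$. Choose $U_0$ of rank $h$ and norm below 1 with $W^\top U_0=0$.

By Lemma 4, the differential at $\theta_0=(\mathrm{Id},U_0)$ has rank $d(G,h)$, the largest possible. This gives (b) outside a proper algebraic set. The matrix $Y_0=WBW^\top$ has rank $r$. It is orthogonal to the image at $\theta_0$, because $\langle Y_0,M\rangle=\langle B,\pi_W(M)\rangle$.

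Fix $d(G,h)$ columns of the Jacobian that are independent at $\theta_0$. Wherever they are independent, they span the image. There, the orthogonal projection $Y(\theta)$ of $Y_0$ onto the complement of the image is a rational function of $\theta$, with $Y(\theta_0)=Y_0$. So $Y(\theta)$ has rank at least $r$ outside a proper algebraic set. Since $Y(\theta)U=0$ and $U$ has rank $n-r$, this proves (c). ∎

**Theorem 1.** *Let $G$ be a sparse DAG with $m$ arcs, let $0\le h\le n$, and suppose that (1) holds. For almost all $(\Lambda,\Omega,\Gamma)$:*

*(i) Consider any fit $(G',h',Q',U')$ of $K$ with cost at most $d(G,h)$ in which $G'$ is sparse or $h'\ge h$. Then $Q'Q'^\top=S$, $h'=h$, and $G'$ is Markov equivalent to $G$.*

*(ii) The exhaustive version of Algorithm 1 returns the CPDAG of $G$.*

*(iii) Given $p$ independent samples, rule (2) returns the CPDAG of $G$ with probability tending to 1 as $p\to\infty$.*

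*Proof.* By (F1), we may assume that $S$ is faithful.

(i) There are finitely many pairs $(G',h')$ to consider, so fix one and write $S'=Q'Q'^\top$. Suppose that, on a set of $\theta\in\Theta(G,h)$ of positive measure, there is $\theta'\in\Theta(G',h')$ with $\Phi(\theta')=\Phi(\theta)$ and $S'\ne S$. By (F2), we can choose $\theta'$ as a $C^1$ function of $\theta$ on an open ball. We may shrink the ball so that Lemma 5 holds throughout it.

By the chain rule, the image of $d\Phi_\theta$ is contained in the image of $d\Phi_{\theta'}$, the latter taken on $\Theta(G',h')$. Lemma 4 gives

$$d(G,h)\le\operatorname{rank}d\Phi_{\theta'}\le d(G',\operatorname{rank}U')\le d(G',h')\le d(G,h). \tag{4}$$

All of these are therefore equalities. The two images coincide, and $\operatorname{rank}U'=h'$ because $d(G',\cdot)$ is strictly increasing on $\{0,\dots,n\}$.

The matrix $Y$ of Lemma 5(c) is now orthogonal to the image of $d\Phi_{\theta'}$, so $YU'=0$. Hence the columns of $U'$ lie in the column space of $U$. So do the columns of

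$$E=S-S'=UU^\top-U'U'^\top .$$

*Case 1: $G'$ is sparse.* Both moral graphs have degree at most $\Delta^2$, so each column of $E$ has at most $2\Delta^2+1$ nonzero entries. From $\tau(r)>n\ge20(\Delta+1)^4$ we get $r\ge6(\Delta+1)^2\ge2\Delta^2+1$. Lemma 5(a) then gives $E=0$.

*Case 2: $h'\ge h$.* Then $U$ and $U'$ have the same column space, and one matrix $W$ serves for both. By equality in (4), $\pi_W$ is injective on $\mathcal T(Q')$. Keep $Q$ fixed and differentiate in any direction of $U$. The derivative $\dot S'$ lies in $\mathcal T(Q')$, and

$$\dot S'=\dot U'U'^\top+U'\dot U'^\top-\dot UU^\top-U\dot U^\top .$$

Thus $\pi_W(\dot S')=0$, and so $\dot S'=0$. It follows that $E$ is constant as $U$ ranges over a ball, while its columns lie in the column space of every such $U$. Since $h<n$, this forces $E=0$.

Both cases contradict $S'\ne S$. So, for almost all parameters, every fit under consideration has $S'=S$. Then $U'U'^\top=UU^\top$, which gives $h'\ge h$.

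The distribution $N(0,S^{-1})$ is Markov to $G'$ and faithful to $G$. So every d-separation in $G'$ holds in $G$, and the skeleton of $G$ is contained in that of $G'$. The bound on the cost now forces equal skeletons and $h'=h$.

Finally, take an unshielded triple and a set that separates its ends in $G'$, and hence in $G$. In either graph, the middle node is a collider exactly when it is outside this set. The graphs thus have the same skeleton and V-structures, and are Markov equivalent [2].

(ii) The true parameters form a fit with a sparse graph. A cheapest such fit therefore has cost at most $d(G,h)$. By (i), $\hat S=S$, and (F1) applies.

(iii) Let $G'$ be sparse with $d(G',h')\le d(G,h)$, and put $\mathcal M'=\Phi(\Theta(G',h'))$. By (F2) and Lemma 4, the set $\overline{\mathcal M'}\setminus\mathcal M'$ has dimension below $d(G,h)$. By Lemma 5(b), its preimage in $\Theta(G,h)$ has empty interior, and hence measure zero.

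For almost all parameters, each such $\mathcal M'$ therefore either contains $K$ or lies at positive distance from it. Since $\hat K-K=O_P(p^{-1/2})$, the following holds with probability tending to 1: the pair $(G,h)$ satisfies (2), and no such pair at positive distance from $K$ does. The selected pair then admits a fit of $K$ with cost at most $d(G,h)$, and (i) applies. ∎

**Theorem 2.** *Fix $0\le h\le n$, and let $\mathcal G$ be the set of sparse DAGs that violate (1). There is a nonempty open set $\mathcal K\subset\mathrm{Sym}_n$ such that every $K\in\mathcal K$ is generated by every $G\in\mathcal G$, with $h$ hidden causes and a faithful $S$.*

*No function of the distribution of $X$ returns the correct CPDAG for almost all parameters of two inequivalent members of $\mathcal G$.*

*Proof.* By Corollary 1(ii), a generic $W\in\mathbb R^{n\times r}$ has rank $r$ and gives spanning products for the skeleton of every $G\in\mathcal G$. Choose $U_0$ of rank $h$ and norm below 1 with $W^\top U_0=0$.

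The point $(\mathrm{Id},U_0)$ belongs to every $\Theta(G,h)$. By Lemma 4, for each $G\in\mathcal G$ the map $\Phi$ is a submersion on an open neighborhood $O_G$ of this point in $\Theta(G,h)$. The sets $\Phi(O_G)$ are open, and all of them contain $\mathrm{Id}-U_0U_0^\top$.

By (F1), the faithful parameters contain a dense open subset of $O_G$. The image of that subset is dense and open in $\Phi(O_G)$. Let $\mathcal K$ be the intersection of these finitely many images. It is open and nonempty.

A submersion is locally a coordinate projection. By Fubini's theorem, a function that is correct for almost all parameters of $G$ returns the CPDAG of $G$ for almost all $K\in\mathcal K$. Since $K$ determines the distribution of $X$, this cannot hold for two inequivalent DAGs. ∎

A sparse DAG with $m\ge1$ arcs has a relabeling with a different skeleton. Theorems 1 and 2 therefore show that (1) is necessary and sufficient for generic recovery over the sparse DAGs with $m$ arcs.

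**Theorem 3.** *Let $G$ be any DAG on any number $n$ of nodes whose moral graph has degree at most $D\le n-1$. Let $S$ be faithful to $G$, and let $t$ be an integer with $2h\le t\le n/(12(D+1))$. For almost all $\Gamma$, the fast version of Algorithm 1 finds $\hat S=S$ and returns the CPDAG of $G$ with probability at least $1-\delta$.*

*Proof.* If $t=0$, then $h=0$ and $\hat S=K=S$. Assume $t\ge1$.

We first show that, for almost all $U$ and all disjoint $t$-sets $I,J$,

$$\operatorname{rank}S_{IJ}+h\le t\quad\Longrightarrow\quad\operatorname{rank}K_{IJ}=\operatorname{rank}S_{IJ}+h. \tag{5}$$

Take a rank factorization $S_{IJ}=A_1A_2^\top$, so that $K_{IJ}=[A_1,\,-U_I]\,[A_2,\,U_J]^\top$. Under the premise of (5), both factors have full column rank for almost all $U$. This proves (5).

Fix indices $i,j$, possibly equal. Call a draw $(I,J)$ *good* if $S_{iJ}=0$, $S_{Ij}=0$, and $S_{IJ}$ has at most $t/2$ nonzero entries. For a good draw,

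$$\begin{pmatrix}K_{ij}-S_{ij}&K_{iJ}\\K_{Ij}&K_{IJ}\end{pmatrix}
=\begin{pmatrix}0&0\\0&S_{IJ}\end{pmatrix}-\begin{pmatrix}U_i\\U_I\end{pmatrix}\begin{pmatrix}U_j\\U_J\end{pmatrix}^{\!\top}.$$

This matrix has rank at most $\operatorname{rank}S_{IJ}+h$, which by (5) is the rank of its block $K_{IJ}$. Hence there are vectors $x,y$ with $K_{Ij}=K_{IJ}x$, $K_{iJ}=y^\top K_{IJ}$ and $K_{ij}-S_{ij}=y^\top K_{IJ}x$. It follows that

$$K_{ij}-K_{iJ}(K_{IJ})^+K_{Ij}=S_{ij}.$$

Each of the first two conditions for a good draw fails with probability at most $t(D+1)/n$. The expected number of nonzero entries of $S_{IJ}$ is at most $t^2D/(n-1)\le t^2(D+1)/n$. By Markov's inequality, the third condition fails with probability at most $2t(D+1)/n$. A draw is therefore good with probability at least $1-4t(D+1)/n\ge2/3$.

By Hoeffding's inequality, a strict majority of the $T$ draws is good except with probability $e^{-T/18}\le\delta/n^2$. In that case the median equals $S_{ij}$. A union bound over $(i,j)$ gives $\hat S=S$ with probability at least $1-\delta$, and (F1) completes the proof. ∎
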